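# The Exact Order of the Capacity of Linear Ensemble Methods for Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outputs of $N$ classifiers on $Q$ categories can be merged by a linear combiner that returns class posterior probability estimates. Guermeur bounded the Natarajan dimension with margin $\gamma$ of these combiners by $\binom{Q}{2}\frac{NQ}{4\gamma^2}$. We determine this dimension up to absolute constants, for all values of the three parameters. For $\gamma\leqslant\frac12$, its order is
$$\min\left\{NQ^2,\ \frac{Q\sqrt N}{\gamma},\ \frac{Q+\ln(1+N\gamma^2)}{\gamma^2}\right\}.$$
We also compute its exact value for small margins, and show that the same expression gives the minimax sample complexity of the problems that a combiner separates with margin $\gamma$.

**Keywords:** Ensemble methods, M-SVMs, Margin Natarajan dimension, Sample complexity.

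## 1 Introduction

A combiner is usually trained on the few examples that its base classifiers have not used, so its capacity has to be known with some precision. For large margin multi-category classifiers, capacity is measured by the $\gamma$-$\Psi$-dimensions [5, 7]. Guermeur [6] proposed to merge the normalized outputs of $N$ multi-class support vector machines (M-SVMs) with a linear model taking its values in the probability simplex. He proved that its Natarajan dimension with margin $\gamma$ is at most
$$\binom Q2\frac{NQ}{4\gamma^2}.\tag{1}$$

We know of no later bound dedicated to this model, but general tools already improve on (1). Treating all the categories in a single Euclidean norm, in the spirit of [12], gives the order $NQ/\gamma^2$. The model is the convex hull of $NQ^Q$ functions, so the maximal inequality for finite classes [1] gives
$$\frac{Q\ln Q+\ln N}{2\gamma^2}.\tag{2}$$
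The closest work is that of Mendelson and Schechtman [13] on the shattering dimension of $\ell_p$ balls of linear functionals. An upper bound of order $Q\sqrt N/\gamma$ can be deduced from their Theorem 4.12. The case $Q=2$, which amounts to an $\ell_1$ ball acting on a cube, also belongs to their framework. These results do not settle the joint dependence on $N$, $Q$ and $\gamma$. In particular, a lower bound must account for the fact that the categories share a unit mass and compete for the highest score.

We settle this question. We prove an upper bound in which the factor $\ln Q$ of (2) disappears and $\ln N$ becomes $\ln(1+N\gamma^2)$, and we construct shattered sets of matching size in every regime. Section 2 presents the combiners and their capacity measure. Section 3 states and proves the main theorem. Section 4 turns to the sample complexity, Section 5 gives numerical values, and Section 6 concludes.

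## 2 Linear ensemble methods

### 2.1 Class of functions

Let $N\geqslant1$ and $Q\geqslant2$. Let $U_Q$ be the probability simplex of $\mathbb R^Q$, with vertices $e_1,\dots,e_Q$. The input of a combiner is a point $u=(u^{(j)})_{1\leqslant j\leqslant N}$ of $U_Q^N$, whose block $u^{(j)}$ is the output of the $j$-th classifier. A vector $w=(w_{kjl})\in\mathbb R^{NQ^2}$ defines the function $g_w$ with components $g_{w,k}(u)=\sum_{j,l}w_{kjl}u^{(j)}_l$.

**Definition 1 (linear combiners [6]).** The polytope $V_{N,Q}$ consists of the $\beta\in\mathbb R_+^{NQ^2}$ for which $\theta_j=\sum_k\beta_{kjl}$ does not depend on $l$ and $\sum_j\theta_j=1$. The class of combiners is $\mathcal G_\beta=\{g_\beta:\beta\in V_{N,Q}\}$.

We call a $Q\times Q$ matrix *stochastic* if its columns belong to $U_Q$. The next statement is a reformulation of Proposition 1 in [6].

**Proposition 1.** *The class $\mathcal G_\beta$ is the set of the functions $u\mapsto\sum_j\theta_jA_ju^{(j)}$ with $\theta\in U_N$ and $A_1,\dots,A_N$ stochastic. It is also the set of all the affine maps from $U_Q^N$ into $U_Q$.*

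*Proof.* For the first claim, write $\beta_{kjl}=\theta_j(A_j)_{kl}$. These functions are affine and take their values in $U_Q$. Conversely, an affine map $g:U_Q^N\to U_Q$ is some $g_w$, because $\sum_lu^{(1)}_l=1$. Let $a_{kj}=\min_lw_{kjl}$. Then $\sum_ja_{kj}=\min_ug_k(u)\geqslant0$. Hence $\beta_{kjl}=w_{kjl}-a_{kj}+\frac1N\sum_{j'}a_{kj'}$ is nonnegative, and $g_\beta=g$. Evaluating $\sum_kg_k=1$ at the vertices of $U_Q^N$ gives $\beta\in V_{N,Q}$. ∎

### 2.2 Capacity measure

**Definition 2 (margin Natarajan dimension [5, 6]).** Let $\Delta g_k=\frac12(g_k-\max_{l\ne k}g_l)$ and $\gamma>0$. A set $\{u_1,\dots,u_n\}\subset U_Q^N$ is *$\gamma$-N-shattered* if there are couples of categories $k_i<k_i'$ and a vector $b\in\mathbb R^n$ with the following property. For each $y\in\{-1,1\}^n$, some $g\in\mathcal G_\beta$ satisfies, for all $i$,
$$\Delta g_{k_i}(u_i)-b_i\geqslant\gamma\ \text{ if }y_i=1,\qquad \Delta g_{k'_i}(u_i)+b_i\geqslant\gamma\ \text{ if }y_i=-1.$$
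The largest cardinality of such a set is $d(\gamma)=\text{N-dim}(\Delta\mathcal G_\beta,\gamma)$.

We write $d_0(\gamma)$ for the same quantity under the restriction $b=0$. Both are nonincreasing in $\gamma$, and $d_0\leqslant d$. Since $\Delta g_k\leqslant\frac12$, both vanish for $\gamma>\frac12$. From now on, $\gamma\in(0,\frac12]$.

Let $\varphi_w(u,k,k')=\frac12\left(g_{w,k}(u)-g_{w,k'}(u)\right)$. For $k\neq k'$, we have $\Delta g_{w,k}(u)\leqslant\varphi_w(u,k,k')$. Consequently, for a shattered set, each $y\in\{-1,1\}^n$ has a vector $\beta_y\in V_{N,Q}$ such that
$$\forall i\in[\![1,n]\!],\quad y_i\left(\varphi_{\beta_y}(u_i,k_i,k_i')-b_i\right)\geqslant\gamma.\tag{3}$$

## 3 Margin Natarajan dimension of the combiners

### 3.1 Main result

Set
$$\lambda=\ln(1+N\gamma^2),\qquad D_1=\min\left\{\frac{Q\sqrt N}{\gamma},\frac{Q+\lambda}{\gamma^2}\right\},\qquad D=\min\{NQ^2,D_1\}.$$

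**Theorem 1.** *For all $N\geqslant1$, $Q\geqslant2$ and $\gamma\in(0,\frac12]$,*
$$\frac{D}{3200}\leqslant d_0(\gamma)\leqslant\text{N-dim}(\Delta\mathcal G_\beta,\gamma)\leqslant18D.\tag{4}$$
*More precisely,*
$$\text{N-dim}(\Delta\mathcal G_\beta,\gamma)\leqslant\min\left\{(Q-1)\big(N(Q-1)+1\big),\ \frac{\big(\sqrt{Q-1}+\sqrt{\ln N}\big)^2}{2\gamma^2},\ 18D_1\right\}.\tag{5}$$
*For fixed $N$ and $Q$, the dimension equals $(Q-1)(N(Q-1)+1)$ for all sufficiently small $\gamma$.*

The dimension thus goes through the three regimes of Table 1. The bound (5) never exceeds (1), whose order is $NQ^3/\gamma^2$.

| Margin | $\gamma\leqslant\frac1{Q\sqrt N}$ | $\frac1{Q\sqrt N}\leqslant\gamma\leqslant\frac1{\sqrt N}$ | $\gamma\geqslant\frac1{\sqrt N}$ |
|---|---|---|---|
| Order | $NQ^2$ | $Q\sqrt N/\gamma$ | $(Q+\ln(N\gamma^2))/\gamma^2$ |

**Table 1.** Order of the margin Natarajan dimension for $\gamma\leqslant\frac12$

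Four lemmas give the upper bounds, and three more give the lower bound.

### 3.2 Upper bounds

The first lemma counts parameters. Its converse part uses a perturbation argument of the kind applied by Liu and Li [11] to the Natarajan dimension without margin.

**Lemma 1.** *Let $p=N(Q-1)+1$. Then $d(\gamma)\leqslant(Q-1)p$, with equality for all sufficiently small $\gamma$.*

*Proof.* The affine maps from the affine hull of $U_Q^N$ into that of $U_Q$ form an affine space $\mathcal A$ of dimension $(Q-1)p$. Given points $u_i$ and couples $(k_i,k_i')$, define the affine map $\Lambda:\mathcal A\to\mathbb R^n$ by $\Lambda(g)_i=\frac12(g_{k_i}(u_i)-g_{k_i'}(u_i))$.

Suppose that the points are shattered, and let $a\in\mathbb R^n\setminus\{0\}$. Applying (3) to a sign vector of $a$ and to its opposite shows that $a^T(\Lambda(g)-b)$ takes both signs. Hence $\Lambda(\mathcal A)$ lies in no affine hyperplane, and $n\leqslant(Q-1)p$.

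Conversely, let $g^0(u)=\frac12u^{(1)}+\frac1{2Q}\mathbf 1$. Its components are at least $\frac1{2Q}$ on $U_Q^N$, so by Proposition 1 it is interior to $\mathcal G_\beta$ in $\mathcal A$. For $k\in[\![2,Q]\!]$, let $O_k$ be the set of the $u\in U_Q^N$ at which $g^0_1$ and $g^0_k$ are both strictly larger than all the other components. These sets are nonempty, relatively open and pairwise disjoint. Choose $p$ affinely independent points in each $O_k$, and give them the couple $(1,k)$.

For these $(Q-1)p$ points, $\Lambda(g)$ determines all the functions $g_1-g_k$, hence $g$. Thus $\Lambda$ is bijective. Let $b=\Lambda(g^0)$ and $g^y=\Lambda^{-1}(b+\gamma y)$. For $\gamma$ small enough, every $g^y$ belongs to $\mathcal G_\beta$, and its two largest components at the points chosen in $O_k$ still have indices $1$ and $k$. At such a point, $\Delta g^y_1(u_i)=b_i+\gamma y_i=-\Delta g^y_k(u_i)$. The set is therefore shattered. ∎

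**Lemma 2.** $d(\gamma)\leqslant(\sqrt{Q-1}+\sqrt{\ln N})^2/(2\gamma^2)$.

*Proof.* Consider a shattered set of cardinality $n$ and a Rademacher sequence $\sigma\in\{-1,1\}^n$. Let
$$X_{kjl}=\frac12\sum_{i=1}^n\sigma_i(\delta_{k,k_i}-\delta_{k,k_i'})u^{(j)}_{i,l},\qquad F_j=\sum_{l=1}^Q\max_kX_{kjl}.$$
For $\beta\in V_{N,Q}$, we have $\sum_i\sigma_i\varphi_\beta(u_i,k_i,k_i')=\sum_{k,j,l}\beta_{kjl}X_{kjl}\leqslant\sum_j\theta_jF_j$. Summing (3) with $y=\sigma$ and taking expectations gives $n\gamma\leqslant\mathbb E\max_jF_j$.

If the components of $x\in\mathbb R^Q$ sum to zero, then $x_k=x^T(e_k-\frac1Q\mathbf 1)\leqslant\sqrt{1-1/Q}\,\|x\|_2$. Since $\sum_kX_{kjl}=0$, the Cauchy-Schwarz and Jensen inequalities yield
$$\mathbb EF_j\leqslant\Big((Q-1)\sum_{k,l}\mathbb EX_{kjl}^2\Big)^{1/2}=\Big(\frac{Q-1}2\sum_i\|u_i^{(j)}\|_2^2\Big)^{1/2}\leqslant\sqrt{\frac{(Q-1)n}2}.$$

Changing $\sigma_i$ changes $X_{kjl}$ by at most $u^{(j)}_{i,l}$, hence $F_j$ by at most $1$. The bounded differences inequality [1] gives $\mathbb Ee^{t(F_j-\mathbb EF_j)}\leqslant e^{nt^2/8}$ for $t>0$, so that
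$$\mathbb E\max_j(F_j-\mathbb EF_j)\leqslant\inf_{t>0}\left(\frac{\ln N}t+\frac{nt}8\right)=\sqrt{\frac{n\ln N}2}.$$
Therefore $n\gamma\leqslant\sqrt{n/2}\,(\sqrt{Q-1}+\sqrt{\ln N})$. ∎

The next lemma replaces a combiner with a random one that carries little information. It builds on the random perturbations of PAC-Bayesian margin analysis [9] and on Maurey's sampling argument, which was applied to voting methods in [14]. The point here is that each sampled matrix tolerates a noise of constant variance. It then costs $Q$ units of information instead of $Q\ln Q$. KL denotes the Kullback-Leibler divergence.

**Lemma 3.** *There are probability measures $\mu$ and $(\rho_\beta)_{\beta\in V_{N,Q}}$ on $\mathbb R^{NQ^2}$ such that, for all $\beta$, $\mathrm{KL}(\rho_\beta\|\mu)\leqslant3.4D_1$ and*
$$\forall u\in U_Q^N,\ \forall k\ne k',\quad\rho_\beta\{w:\varphi_w(u,k,k')\leqslant\varphi_\beta(u,k,k')-\gamma\}\leqslant\tfrac15.\tag{6}$$

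*Proof.* By Cantelli's inequality, (6) holds if $\varphi_w(u,k,k')$ has mean $\varphi_\beta(u,k,k')$ and variance at most $\gamma^2/4$ under $\rho_\beta$. We give one construction for each term of $D_1$, and use the better one.

*First term.* Let $\tau=\gamma/(2\sqrt N)$. Let $\mu$ have a density proportional to $e^{-\|w\|_1/\tau}$, and let $\rho_\beta$ be its translate by $\beta$. The components of $w-\beta$ are independent and centred, with variance $2\tau^2$. Thus $\varphi_w(u,k,k')$ has the required mean, and its variance is $\tau^2\|u\|_2^2\leqslant\gamma^2/4$. The logarithm of the ratio of the densities is at most $\|\beta\|_1/\tau$. As $\|\beta\|_1=Q$, the divergence is at most $2Q\sqrt N/\gamma$.

*Second term.* Let $T=\lceil2/\gamma^2\rceil\leqslant9/(4\gamma^2)$. A sequence $j_1\leqslant\dots\leqslant j_T$ in $[\![1,N]\!]$ and $Q\times Q$ matrices $W_1,\dots,W_T$ define a vector $w$ by $w_{kjl}=\frac1T\sum_{t:j_t=j}(W_t)_{kl}$. Let $Z_1,\dots,Z_T$ have independent centred Gaussian entries of variance $\frac12$, independent of the sequence, and let $(\theta,(A_j))$ represent $\beta$ as in Proposition 1.

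- Under $\mu$, the sequence is uniform among the $\binom{N+T-1}T$ nondecreasing ones, and $W_t=Z_t$.
- Under $\rho_\beta$, the sequence is obtained by sorting $T$ independent draws from $\theta$, and $W_t=A_{j_t}+Z_t$.

The divergence between the laws of $A_j+Z_t$ and $Z_t$ is $\sum_{k,l}(A_j)_{kl}^2\leqslant Q$. The chain rule and the data processing inequality give
$$\mathrm{KL}(\rho_\beta\|\mu)\leqslant\ln\binom{N+T-1}T+TQ\leqslant T\left(1+\ln\Big(1+\frac NT\Big)+Q\right)\leqslant\frac{27}8\cdot\frac{Q+\lambda}{\gamma^2},$$
where we used $N/T\leqslant N\gamma^2$ and $Q+1\leqslant\frac32Q$.

Sorting does not affect the law of $w$. Under $\rho_\beta$, the variable $\varphi_w(u,k,k')$ is therefore distributed as the average of $T$ independent copies of
$$\tfrac12(e_k-e_{k'})^TA_Ju^{(J)}+\tfrac12(e_k-e_{k'})^TZ_1u^{(J)},\qquad J\sim\theta.$$
The first summand has mean $\varphi_\beta(u,k,k')$ and lies in $[-\frac12,\frac12]$. Given $J$, the second is centred with variance $\frac14\|u^{(J)}\|_2^2\leqslant\frac14$. The variance of the average is thus at most $\frac1{2T}\leqslant\gamma^2/4$. ∎

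We use Lemma 3 through the Donsker-Varadhan inequality [1]: for every bounded measurable $f$,
$$\ln\mathbb E_\mu e^{-f}\geqslant-\mathbb E_\rho f-\mathrm{KL}(\rho\|\mu).\tag{7}$$

**Lemma 4.** $d(\gamma)\leqslant18D_1$.

*Proof.* For a shattered set of cardinality $n$, let $S_y(w)$ be the number of indices $i$ such that $y_i(\varphi_w(u_i,k_i,k_i')-b_i)\leqslant0$. By (3) and (6), applied with the couple reversed when $y_i=-1$, the mean of $S_y$ under $\rho_{\beta_y}$ is at most $n/5$. Then (7) gives $\mathbb E_\mu4^{-S_y}\geqslant4^{-n/5}e^{-3.4D_1}$.

For fixed $w$ and $i$, at least one of the two values of $y_i$ is counted in $S_y(w)$. Hence $\sum_y4^{-S_y(w)}\leqslant(5/4)^n$. Summing the previous inequality over $y$ gives
$$n\left(\ln\tfrac85-\tfrac15\ln4\right)\leqslant3.4D_1.$$
The factor on the left exceeds $0.19$, so $n\leqslant18D_1$. ∎

### 3.3 Lower bounds

For $M\in\mathbb N^*$, let $s(M)=\lceil M/36\rceil$. Our building block is a version for sign matrices of Kashin's theorem [8]. It is known, and we include the standard proof to fix the constants.

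**Lemma 5.** *Let $s=s(M)$. There is a matrix $K\in\{-1,1\}^{s\times M}$ such that, for every $y\in\{-1,1\}^s$, some $x\in[-1,1]^M$ satisfies $Kx=\sqrt M\,y$.*

*Proof.* If $M\leqslant36$, a row of ones works. Otherwise $M\geqslant18s$. Let the columns $\xi_j$ of $K$ be independent and uniform on $\{-1,1\}^s$. Khintchine's inequality with its optimal constant [15] states that $\mathbb E|a^T\xi_j|\geqslant\|a\|_2/\sqrt2$. Symmetrization and contraction [10] give, with $\sigma$ a Rademacher sequence,
$$\mathbb E\sup_{\|a\|_2=1}\sum_{j=1}^M\left(\mathbb E|a^T\xi_j|-|a^T\xi_j|\right)\leqslant2\,\mathbb E\Big\|\sum_{j=1}^M\sigma_j\xi_j\Big\|_2\leqslant2\sqrt{Ms}.$$
Hence some $K$ satisfies, for all $a\in\mathbb R^s$,
$$\|K^Ta\|_1\geqslant\left(M/\sqrt2-2\sqrt{Ms}\right)\|a\|_2\geqslant\sqrt{Ms}\,\|a\|_2\geqslant\sqrt M\,\|a\|_1.$$
The two extreme terms are the support functions of $K[-1,1]^M$ and $\sqrt M[-1,1]^s$. The first set therefore contains the second. ∎

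For $1\leqslant h\leqslant Q/2$, define the affine map $\pi_h:[-1,1]\to U_Q$ by
$$\pi_h(x)=\frac{1+x}2e_{2h-1}+\frac{1-x}2e_{2h}.$$
The points $(e_l,\dots,e_l)$, $1\leqslant l\leqslant Q$, with the couple $(1,2)$, are shattered by the functions $u\mapsto Au^{(1)}$ where $Ae_l=\pi_1(y_l)$. Thus
$$d_0(\gamma)\geqslant d_0(\tfrac12)\geqslant Q.\tag{8}$$

In the two constructions below, $b=0$ and the unused blocks of the points are set to $e_1$. The points are automatically distinct, since any two of them receive different categories from one of the functions. The first construction produces the logarithmic term.

**Lemma 6.** *If $M,t\in\mathbb N^*$ and $M2^{t-1}\leqslant N$, then $d_0\big(\frac1{2\sqrt M}\big)\geqslant t\,s(M)$.*

*Proof.* Take $K$ from Lemma 5, and let $E=\{z\in\{-1,1\}^t:z_1=1\}$. Index $M2^{t-1}$ of the classifiers by $(j,z)\in[\![1,M]\!]\times E$. For $c\in[\![1,t]\!]$ and $i\in[\![1,s(M)]\!]$, define the point $u_{ci}$ by $u_{ci}^{(j,z)}=\pi_1(K_{ij}z_c)$, and give it the couple $(1,2)$.

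Given signs $(y_{ci})$, choose $x_{cj}\in[-1,1]$ such that $\sum_jK_{ij}x_{cj}=\sqrt M\,y_{ci}$ for all $c$ and $i$. The cube $[-1,1]^t$ is the convex hull of $E\cup(-E)$. For each $j$, there are thus $\alpha^\pm_{jz}\geqslant0$ with $\sum_z(\alpha^+_{jz}+\alpha^-_{jz})=1$ and $x_{cj}=\sum_z(\alpha^+_{jz}-\alpha^-_{jz})z_c$ for all $c$. Let $S$ be the permutation matrix exchanging $e_1$ and $e_2$. The function
$$g(u)=\frac1M\sum_{j,z}(\alpha^+_{jz}I_Q+\alpha^-_{jz}S)\,u^{(j,z)}$$
belongs to $\mathcal G_\beta$, and
$$g(u_{ci})=\pi_1\Big(\frac1M\sum_jK_{ij}x_{cj}\Big)=\pi_1\Big(\frac{y_{ci}}{\sqrt M}\Big).$$
The category prescribed by $y_{ci}$ has margin $\frac1{2\sqrt M}$. ∎

The second construction makes $r$ couples of categories work simultaneously, and pays for it with a factor $r$ in the margin. Half of the mass of each input encodes the signs. The other half lifts the relevant couple above all its competitors, as the $\Delta$ operator requires.

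**Lemma 7.** *Let $Q\geqslant3$ and $q=\lfloor Q/3\rfloor$. For all $r\in[\![1,q]\!]$ and $M\in[\![1,N]\!]$,*
$$d_0\Big(\frac1{4r\sqrt M}\Big)\geqslant r\,q\,s(M).$$

*Proof.* Take $K$ from Lemma 5. For $(h,c,i)\in[\![1,r]\!]\times[\![1,q]\!]\times[\![1,s(M)]\!]$, define $u_{hci}$ by
$$u_{hci}^{(j)}=\tfrac12e_{2q+h}+\tfrac12\pi_c(K_{ij}),\qquad1\leqslant j\leqslant M,$$
and give it the couple $(2h-1,2h)$.

Given signs $(y_{hci})$, choose $x_{hcj}\in[-1,1]$ such that $\sum_jK_{ij}x_{hcj}=\sqrt M\,y_{hci}$. The vectors $e_{2q+h}$, $\pi_c(1)$ and $\pi_c(-1)$ are distinct vertices of $U_Q$. We can therefore define stochastic matrices $A_1,\dots,A_M$ by
$$A_je_{2q+h}=\pi_h(0),\qquad A_j\pi_c(\pm1)=\frac1r\sum_{h'=1}^r\pi_{h'}(\pm x_{h'cj}),$$
the remaining columns being arbitrary in $U_Q$. For $g(u)=\frac1M\sum_{j=1}^MA_ju^{(j)}$, we obtain
$$g(u_{hci})=\frac12\pi_h(0)+\frac1{2r}\sum_{h'=1}^r\pi_{h'}\Big(\frac{y_{h'ci}}{\sqrt M}\Big).$$
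The components of indices $2h-1$ and $2h$ are at least $\frac14$, and their difference is $y_{hci}/(2r\sqrt M)$. The other components vanish if $r=1$, and are at most $\frac1{2r}\leqslant\frac14$ if $r\geqslant2$. The category prescribed by $y_{hci}$ thus has margin $\frac1{4r\sqrt M}$. ∎

### 3.4 Proof of Theorem 1

Lemmas 1, 2 and 4 give (5) and the last assertion. The upper bound in (4) follows, since $(Q-1)(N(Q-1)+1)\leqslant NQ^2$.

For the lower bound, write $d_0=d_0(\gamma)$ and $D_0=\min\{NQ^2,Q\sqrt N/\gamma,Q/\gamma^2\}$. As $D\leqslant D_0+\lambda/\gamma^2$, it suffices to prove
$$\lambda/\gamma^2\leqslant148\,d_0\qquad\text{and}\qquad D_0\leqslant2960\,d_0.\tag{9}$$
We use the fact that $s(\lfloor x\rfloor)\geqslant x/37$ for every real $x\geqslant1$.

Let $x=\min\{N,1/(4\gamma^2)\}$, $M=\lfloor x\rfloor$ and $t=1+\lfloor\log_2(N/M)\rfloor$. Lemma 6 gives $d_0\geqslant tx/37$. If $x=N$, then $tx\geqslant N\geqslant\lambda/\gamma^2$. Otherwise, $2^t\geqslant1+N/(2M)\geqslant1+N\gamma^2$, so that $t\geqslant\lambda$ and $tx\geqslant\lambda/(4\gamma^2)$. This proves the first inequality of (9).

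If $Q=2$, the same construction gives the second one, because $D_0\leqslant8x\leqslant296\,d_0$. If $Q\geqslant3$, then $q=\lfloor Q/3\rfloor\geqslant Q/5$, and there are three cases.

- If $\gamma>\frac14$, then $D_0\leqslant16Q\leqslant16\,d_0$ by (8).
- If $\frac1{4\sqrt N}\leqslant\gamma\leqslant\frac14$, apply Lemma 7 with $r=1$ and $M=\lfloor1/(16\gamma^2)\rfloor$. It gives $d_0\geqslant Q/(2960\gamma^2)$.
- If $\gamma<\frac1{4\sqrt N}$, apply Lemma 7 with $M=N$ and $r=\min\{q,\lfloor1/(4\gamma\sqrt N)\rfloor\}$. Since $r\geqslant\min\{Q/5,1/(8\gamma\sqrt N)\}$,
$$d_0\geqslant\frac{rQN}{180}\geqslant\min\left\{\frac{NQ^2}{900},\frac{Q\sqrt N}{1440\gamma}\right\}.$$

In each case, $D_0\leqslant2960\,d_0$. ∎

## 4 Sample complexity

Going from a combinatorial dimension to a risk bound through covering numbers usually costs logarithmic factors [5, 7]. For the combiners, Lemma 3 avoids this loss.

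Let $\mathcal P_\gamma$ be the set of the distributions of a pair $(U,Y)\in U_Q^N\times[\![1,Q]\!]$ for which some $g\in\mathcal G_\beta$ satisfies $\Delta g_Y(U)\geqslant\gamma$ almost surely. A learning rule predicts $Y$ from $U$ and $m$ independent examples. It may be randomized, and it need not select a function of $\mathcal G_\beta$. Let $R_m$ be the infimum over these rules of the supremum over $\mathcal P_\gamma$ of the probability of error.

**Theorem 2.** *For all $N\geqslant1$, $Q\geqslant2$, $\gamma\in(0,\frac12]$ and $m\geqslant1$,*
$$\frac1{35000}\min\left\{1,\frac D{m+1}\right\}\leqslant R_m\leqslant30\min\left\{1,\frac D{m+1}\right\}.$$

The first rule below combines exponential weights [2] with the maximal lotteries of social choice theory [4]. The second rests on a classical compression argument, used for multi-class linear models in [3].

*Proof.* *Bound involving $D_1$.* Let $(u_t,y_t)_{1\leqslant t\leqslant m+1}$ be examples classified with margin $\gamma$ by $g_\beta$. Start from the measure $\mu_1=\mu$ of Lemma 3. At step $t$, the matrix $C_t(k,k')=\mathbb E_{\mu_t}\operatorname{sign}\varphi_w(u_t,k,k')$, with $\operatorname{sign}0=0$, is skew-symmetric. By the minimax theorem, some $p_t\in U_Q$ satisfies $\sum_kp_{t,k}C_t(k,k')\geqslant0$ for all $k'$. Take the one of least Euclidean norm, and draw the prediction from it. The probability of error is $\varepsilon_t=1-p_{t,y_t}$. Then set
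$$\ell_t(w)=\sum_{k\ne y_t}p_{t,k}\,\mathbb 1\{\varphi_w(u_t,y_t,k)\leqslant0\},\qquad d\mu_{t+1}\propto e^{-\ell_t}d\mu_t.$$

By (6), $\mathbb E_{\rho_\beta}\ell_t\leqslant\varepsilon_t/5$. By the choice of $p_t$, and since $C_t(y_t,y_t)=0$,
$$\mathbb E_{\mu_t}\ell_t\geqslant\tfrac12\sum_{k\ne y_t}p_{t,k}\big(1+C_t(k,y_t)\big)\geqslant\tfrac12\varepsilon_t.$$
Using (7) and the inequality $e^{-x}\leqslant1-(1-e^{-1})x$ on $[0,1]$, we get
$$-3.4D_1-\frac15\sum_t\varepsilon_t\leqslant\ln\mathbb E_\mu e^{-\sum_t\ell_t}=\sum_t\ln\mathbb E_{\mu_t}e^{-\ell_t}\leqslant-\frac{1-e^{-1}}2\sum_t\varepsilon_t.$$
Hence $\sum_t\varepsilon_t\leqslant30D_1$. The learning rule draws $t$ uniformly in $[\![1,m+1]\!]$, processes the first $t-1$ examples, and treats the test point as $u_t$. This gives $R_m\leqslant30D_1/(m+1)$.

*Bound involving $NQ^2$.* Predict with a largest component of $g_w$, where $w$ has least Euclidean norm subject to $\varphi_w(u_i,y_i,k)\geqslant\gamma$ for all the examples and all $k\ne y_i$. On a sample of size $m+1$, the Kuhn-Tucker conditions and Carathéodory's theorem for cones express $w$ as a nonnegative combination of the gradients of at most $NQ^2$ active constraints. Removing an example involved in none of these constraints leaves $w$ unchanged. There are thus at most $NQ^2$ leave-one-out errors, and $R_m\leqslant NQ^2/(m+1)$ by exchangeability.

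*Lower bound.* Take a set of cardinality $n=d_0(\gamma)$ shattered with $b=0$. By (8), $n\geqslant2$. Label each point independently and uniformly with one of its two categories. Give mass $\alpha=1/\max\{n,m+1\}$ to each of the first $n-1$ points, and the remaining mass to the last one. All the resulting distributions belong to $\mathcal P_\gamma$. With probability $(n-1)\alpha(1-\alpha)^m\geqslant n\alpha/(2e)$, the test point is one of the first $n-1$ points and is absent from the sample. On this event, every rule errs with probability at least $\frac12$. Hence $R_m\geqslant\frac1{4e}\min\{1,n/(m+1)\}$, and (4) completes the proof. ∎

## 5 Numerical illustration

Table 2 evaluates the upper bounds at $\gamma=0.1$. Its first row corresponds to the experiments of [6], where four M-SVMs are combined to predict the secondary structure of proteins.

| $N$ | $Q$ | Bound (1) | Bound (2) | Bound (5) |
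|---|---|---|---|---|
| 4 | 3 | 900 | 234 | 18 |
| 10 | 10 | 112 500 | 1 266 | 819 |
| 100 | 100 | 1 237 500 000 | 23 256 | 7 315 |

**Table 2.** Integer parts of the upper bounds on $\text{N-dim}(\Delta\mathcal G_\beta,0.1)$

The first term of (5) is the smallest in the first two rows, and the second term in the last row. For small $Q$ and large margins, (2) can be smaller than (5), but by (4) only by a bounded factor.

## 6 Conclusions and open questions

The margin Natarajan dimension of the linear combiners is now known up to absolute constants, as is their minimax risk on separable problems. At a fixed margin, the dimension grows linearly with the number of categories and logarithmically with the number of classifiers. It reaches the order of the number of parameters only when the margin falls to the order of $1/(Q\sqrt N)$.

We have not optimized the constants, and the gap between those of (4) is wide. We also leave open whether the rate of Theorem 2 is attained by a rule that selects a function of $\mathcal G_\beta$, and how close to it the quadratic and cross-entropy combiners of [6] come.
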